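# One Exchange for Individual and Universal Guarantees: A Short Proof of Multi-view Subspace-Preserving Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

[Wang *et al.*, 2025] gave geometric conditions under which the regularized multi-view joint sparse representation of a sample uses only samples of its own class. We derive their individual and universal guarantees from one elementary comparison: move a solution toward the best in-class matrix, then exchange its out-of-class part for an in-class one. The argument needs no dual problem, subdifferential, uniqueness lemma or rank assumption. It covers every solution and every positive regularization parameter. We also show that two adjustments to the printed statements are unavoidable: the dictionary needs a normalization, and the conclusion concerns the support, since a regularized solution never fits a nonzero sample exactly.

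## 1 Introduction

Suppose that each class of a dataset lies in its own low-dimensional subspace. Sparse classification and clustering methods express a sample through other samples and infer its class from those selected. Their analysis rests on *subspace-preserving recovery*, the property that no sample of a wrong class is selected.

### 1.1 Single-view Subspace-Preserving Recovery

For one view, the usual proof solves the problem restricted to the correct class, extracts a dual certificate from its optimality conditions, and uses the certificate to exclude the other classes. [Soltanolkotabi and Candès, 2012] did this for basis pursuit, and [Wang and Xu, 2016] for the Lasso. In regression the method is called the primal–dual witness [Wainwright, 2009]. A second approach perturbs the restricted solution locally [Fan and Li, 2001; Tropp, 2006; Tropp, 2009; Fan and Lv, 2011]. Our proof develops the second approach.

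### 1.2 Multi-view Subspace-Preserving Recovery

With several views, the coefficients form a matrix with one row per sample and one column per view. [Wang, 2024] studied row-sparse representations under an equality constraint. [Wang *et al.*, 2025] replaced the constraint by a quadratic loss. Their main results are an Individual Theoretical Guarantee (ITG) for a fixed sample and a Universal Theoretical Guarantee (UTG) for all samples.

### 1.3 Paper Contributions

We study their Regularized Multi-view Joint Sparse Representation (RMJSR) model, with $\gamma>0$:

$$\min_{\mathbf C\in\mathbb R^{N\times V}}F(\mathbf C):=\|\mathbf C\|_{1,2}+L(\mathbf C),\qquad L(\mathbf C):=\frac\gamma2\sum_{v=1}^V\|\mathbf y^v-\mathbf D^v\mathbf C(:,v)\|_2^2. \tag{1}$$

1. *One comparison.* Lemma 1 is an exchange inequality proved from convexity and the expansion of a square. It replaces both the optimality conditions and the separate argument that covers all solutions.
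2. *Both guarantees.* Two substitutions in this inequality give the ITG and the UTG, with the original constants. Theorems 1–3 and Corollary 1 are due to [Wang *et al.*, 2025], whose numbering we keep.
3. *Applications.* We deduce their classification guarantee and the sufficiency part of their clustering guarantee. An example shows that the necessity part fails.

No proof below relies on a cited result.

## 2 Preliminaries

### 2.1 Notations

A dot marks a family indexed by the views, as in $\dot{\mathbf y}=\{\mathbf y^v\}_{v=1}^V$. The dictionary of view $v$ is $\mathbf D^v=[\mathbf d_1^v,\dots,\mathbf d_N^v]$, with $\|\mathbf d_i^v\|_2\le1$. The classes $\mathcal I_1,\dots,\mathcal I_K$ partition $[N]=\{1,\dots,N\}$, and $\mathbf d_i^v$ lies in a subspace $\mathcal S_k^v$ whenever $i\in\mathcal I_k$. We write $\dot{\mathbf y}\in\dot{\mathcal S}_k$ if $\mathbf y^v\in\mathcal S_k^v$ for all $v$. The samples inside and outside class $k$ form $\dot{\mathbf D}_k$ and $\dot{\mathbf D}_{-k}$.

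Matrices carry the entrywise inner product, and

$$\|\mathbf C\|_{1,2}=\sum_i\|\mathbf C(i,:)\|_2,\qquad \|\mathbf C\|_{\infty,2}=\max_i\|\mathbf C(i,:)\|_2,\qquad \|\dot{\mathbf u}\|_{M,2}=\max_v\|\mathbf u^v\|_2 .$$

The matrix $\dot{\mathbf D}^T*\dot{\mathbf u}$ has $(i,v)$ entry $\langle\mathbf d_i^v,\mathbf u^v\rangle$.

### 2.2 Multi-view Subspace-Preserving Recovery

Let $\mathcal E_k$ be the space of $N\times V$ matrices whose rows outside $\mathcal I_k$ vanish. The *out-of-class part* of a matrix is obtained by setting its rows in $\mathcal I_k$ to zero.

**Definition 1. (Multi-view Subspace-Preserving Representation, MSPR)** *A solution $\mathbf C$ of (1) for $\dot{\mathbf y}\in\dot{\mathcal S}_k$ is an MSPR if $\mathbf C\in\mathcal E_k$.*

**Remark 1.** Our setting differs from the printed one in two ways, and the guarantees are false without either change.

First, the definition in [Wang *et al.*, 2025], inherited from the constrained model, also lists the equalities $\mathbf y^v=\mathbf D^v\mathbf C(:,v)$ for all $v$. No solution of (1) satisfies them when $\dot{\mathbf y}\ne\dot{\mathbf 0}$. Indeed, they would give $\mathbf C\neq\mathbf 0$ and

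$$F((1-t)\mathbf C)-F(\mathbf C)=-t\|\mathbf C\|_{1,2}+O(t^2)<0$$

for small $t>0$. The guarantees therefore concern the support, which is also what that paper's recovery error measures. Remark 3 bounds the error of fit.

Second, the normalization of the samples appears there only in the geometric illustration. Example 1 shows that it cannot be omitted.

We address three questions.

- **Q1.** Does the ITG follow from comparing values of $F$ directly?
- **Q2.** Does the same comparison give the UTG?
- **Q3.** What follows for classification and clustering?

## 3 Main Results

### 3.1 Necessary Concepts

The definitions follow [Wang, 2024; Wang *et al.*, 2025]. The single-view oracle point appears in [You *et al.*, 2016].

**Definition 2. (Multi-view Oracle Point)** *Fix $\dot{\mathbf y}$ and $k$, and let $\mathbf B$ be any minimizer of $F$ on $\mathcal E_k$. The oracle point $\dot{\mathbf u}$ and its correlation matrix $\mathbf G$ are*

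$$\mathbf u^v=\gamma\big(\mathbf y^v-\mathbf D^v\mathbf B(:,v)\big),\qquad \mathbf G=\dot{\mathbf D}^T*\dot{\mathbf u}. \tag{2}$$

Minimizers exist because $F$ is continuous and coercive. Write $\mathbf g_i$ for row $i$ of $\mathbf G$. Expanding the squares in (1) gives, for each fixed matrix $\mathbf W$,

$$L(\mathbf B+t\mathbf W)=L(\mathbf B)-t\langle\mathbf G,\mathbf W\rangle+O(t^2). \tag{3}$$

**Lemma 1. (Exchange Inequality)** *Suppose that $F(\mathbf C)\le F(\mathbf B)$, and let $\mathbf Q$ be the out-of-class part of $\mathbf C$. Then every $\mathbf H\in\mathcal E_k$ satisfies*

$$\|\mathbf Q\|_{1,2}-\langle\mathbf G,\mathbf Q\rangle\le\|\mathbf H\|_{1,2}-\langle\mathbf G,\mathbf H\rangle. \tag{4}$$

*Proof.* For $0<t\le1$, the matrix $\mathbf X=\mathbf B+t(\mathbf C-\mathbf B)$ has out-of-class part $t\mathbf Q$, so $\mathbf X'=\mathbf X-t\mathbf Q+t\mathbf H$ lies in $\mathcal E_k$. Convexity and the choice of $\mathbf B$ give $F(\mathbf X)\le F(\mathbf B)\le F(\mathbf X')$. Deleting the rows $t\mathbf Q$ lowers the norm by exactly $t\|\mathbf Q\|_{1,2}$, and adding $t\mathbf H$ raises it by at most $t\|\mathbf H\|_{1,2}$. Applying (3) to $\mathbf X$ and $\mathbf X'$, we obtain

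$$0\le F(\mathbf X')-F(\mathbf X)\le t\big(\|\mathbf H\|_{1,2}-\|\mathbf Q\|_{1,2}-\langle\mathbf G,\mathbf H-\mathbf Q\rangle\big)+O(t^2).$$

Divide by $t$ and let $t\to0$. □

We make two substitutions. First take $\mathbf H=\mathbf 0$, and let $\mathbf C$ be any solution of (1). Cauchy–Schwarz in each row turns (4) into $\sum_{i\notin\mathcal I_k}(1-\|\mathbf g_i\|_2)\|\mathbf C(i,:)\|_2\le0$. Hence

$$\|\mathbf g_i\|_2<1\ \text{ for all } i\notin\mathcal I_k\quad\Longrightarrow\quad\text{every solution of (1) lies in }\mathcal E_k. \tag{5}$$

Next take $\mathbf C=\mathbf B$, and let $\mathbf H$ equal $\mathbf g_i$ in one row $i\in\mathcal I_k$ and zero elsewhere. Then (4) reads $0\le\|\mathbf g_i\|_2-\|\mathbf g_i\|_2^2$. Hence

$$\|\dot{\mathbf D}_k^T*\dot{\mathbf u}\|_{\infty,2}\le1. \tag{6}$$

The guarantees are stated in terms of the next two quantities.

**Definition 3. (Multi-view Incoherence)** *For two collections of multi-view vectors,*

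$$\mu_M(\dot{\mathcal A},\dot{\mathcal B})=\sup_{\dot{\mathbf a}\in\dot{\mathcal A},\,\dot{\mathbf b}\in\dot{\mathcal B}}\Big(\sum_v\cos^2(\mathbf a^v,\mathbf b^v)\Big)^{1/2},$$

*where $\cos(\mathbf a,\mathbf b)=\langle\mathbf a,\mathbf b\rangle/(\|\mathbf a\|_2\|\mathbf b\|_2)$, taken as $0$ if either vector is zero.*

**Definition 4. (Multi-view Circumradius)**

$$R_M(\dot{\mathbf D}_k)=\sup\big\{\|\dot{\mathbf w}\|_{M,2}:\ \dot{\mathbf w}\in\dot{\mathcal S}_k,\ \|\dot{\mathbf D}_k^T*\dot{\mathbf w}\|_{\infty,2}\le1\big\}.$$

This value may be infinite, and we read $0\cdot\infty$ as $0$.

### 3.2 Individual Theoretical Guarantee

The following two theorems answer Q1.

**Theorem 1.** *Let $\dot{\mathbf y}\in\dot{\mathcal S}_k\setminus\{\dot{\mathbf 0}\}$ have oracle point $\dot{\mathbf u}$. Every solution of (1) is an MSPR provided that*

$$\mu_M(\dot{\mathbf D}_{-k},\dot{\mathbf u})\,\|\dot{\mathbf u}\|_{M,2}<1. \tag{7}$$

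*Proof.* For $i\notin\mathcal I_k$,

$$\|\mathbf g_i\|_2^2=\sum_v\cos^2(\mathbf d_i^v,\mathbf u^v)\,\|\mathbf d_i^v\|_2^2\,\|\mathbf u^v\|_2^2\le\mu_M(\dot{\mathbf D}_{-k},\dot{\mathbf u})^2\,\|\dot{\mathbf u}\|_{M,2}^2<1,$$

so (5) applies. □

**Theorem 2.** *The same conclusion holds if (7) is replaced by*

$$\|\dot{\mathbf D}_{-k}^T*\dot{\mathbf u}\|_{\infty,2}<\|\dot{\mathbf D}_k^T*\dot{\mathbf u}\|_{\infty,2}. \tag{8}$$

*Proof.* The right side is at most $1$ by (6), so (5) applies. □

**Geometric Interpretation of ITG.** The set $\{\mathbf C:F(\mathbf C)\le F(\mathbf B)\}$ is convex. If it contained a matrix outside $\mathcal E_k$, it would contain such matrices arbitrarily close to $\mathbf B$. Under (7) or (8), out-of-class rows near $\mathbf B$ add more to the norm than they remove from the loss. Deleting them would give an in-class matrix better than $\mathbf B$.

### 3.3 Universal Theoretical Guarantee

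For Q2, let $\dot{\mathcal U}_k$ be the set of oracle points of all nonzero $\dot{\mathbf y}\in\dot{\mathcal S}_k$. By (2), $\dot{\mathcal U}_k\subset\dot{\mathcal S}_k$.

**Theorem 3.** *Suppose that*

$$\mu_M(\dot{\mathbf D}_{-k},\dot{\mathcal U}_k)\,R_M(\dot{\mathbf D}_k)<1\qquad\text{for all }k\in[K]. \tag{9}$$

*Then, for each $k$ and each nonzero $\dot{\mathbf y}\in\dot{\mathcal S}_k$, every solution of (1) is an MSPR.*

*Proof.* Since $\dot{\mathbf u}\in\dot{\mathcal S}_k$, (6) gives $\|\dot{\mathbf u}\|_{M,2}\le R_M(\dot{\mathbf D}_k)$. Since also $\dot{\mathbf u}\in\dot{\mathcal U}_k$, (9) implies (7). □

**Corollary 1.** *The same conclusion holds under the Universal Multi-view Recovery Condition (UMRC)*

$$\mu_M(\dot{\mathbf D}_{-k},\dot{\mathcal S}_k)\,R_M(\dot{\mathbf D}_k)<1\qquad\text{for all }k\in[K]. \tag{10}$$

*Proof.* As $\dot{\mathcal U}_k\subset\dot{\mathcal S}_k$, (10) implies (9). □

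The main results are now proved. The next two remarks relate them to other claims in the original paper.

**Remark 2.** [Wang *et al.*, 2025] specify $\dot{\mathbf u}$ by (2) in their Theorem 1. They also describe it as the *dual point*, the point nearest to $\gamma\dot{\mathbf y}$ in $\mathcal K=\{\dot{\mathbf w}:\|\dot{\mathbf D}_k^T*\dot{\mathbf w}\|_{\infty,2}\le1\}$. We check that the two descriptions agree, so that the theorems hold under either one.

By (6), $\dot{\mathbf u}\in\mathcal K$. From $F((1-t)\mathbf B)\ge F(\mathbf B)$ and (3) we get $\|\mathbf B\|_{1,2}\le\langle\mathbf G,\mathbf B\rangle$. Thus, for $\dot{\mathbf w}\in\mathcal K$,

$$\sum_v\langle\gamma\mathbf y^v-\mathbf u^v,\mathbf w^v-\mathbf u^v\rangle=\gamma\langle\dot{\mathbf D}^T*\dot{\mathbf w}-\mathbf G,\mathbf B\rangle\le\gamma\big(\|\mathbf B\|_{1,2}-\langle\mathbf G,\mathbf B\rangle\big)\le0 .$$

It follows that

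$$\sum_v\|\mathbf w^v-\gamma\mathbf y^v\|_2^2\ge\sum_v\|\mathbf u^v-\gamma\mathbf y^v\|_2^2+\sum_v\|\mathbf w^v-\mathbf u^v\|_2^2.$$

So $\dot{\mathbf u}$ is the unique nearest point, whichever $\mathbf B$ was chosen.

**Remark 3.** Lemma 1 uses no property of the index set $\mathcal I_k$, so (6) also holds with $[N]$ in its place. If $\mathbf 0$ solves (1), this gives $\gamma\|\dot{\mathbf D}^T*\dot{\mathbf y}\|_{\infty,2}\le1$. Every solution is therefore nonzero under the standing assumption of [Wang *et al.*, 2025],

$$\gamma\,\|\dot{\mathbf D}^T*\dot{\mathbf y}\|_{\infty,2}>1. \tag{11}$$

Moreover, an MSPR $\mathbf C$ can itself serve as $\mathbf B$. By (2) and (6), it satisfies $\|\mathbf y^v-\mathbf D^v\mathbf C(:,v)\|_2\le R_M(\dot{\mathbf D}_k)/\gamma$ in every view.

### 3.4 Discussion and Comparison with Other Works

Statements (5) and (6) are row-wise versions of familiar facts about the Lasso. The shortest earlier routes to Theorems 1–3 that we know adapt the Lasso proofs of these facts. Each route has two parts, listed in Tab. 1, and Lemma 1 does the work of both.

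| Route | In-class part | Out-of-class part | Rank assumption |
|---|---|---|---|
| Certificate [Wang and Xu, 2016] | dual optimality conditions | estimate of the objective gap | no |
| Equicorrelation [Tibshirani, 2013] | subgradient conditions | uniqueness of the fit, then subgradient conditions again | no |
| Perturbation [Tropp, 2006; Fan and Lv, 2011] | subgradient or stationarity conditions | estimate in a neighborhood | yes |
| This paper | (4) with $\mathbf C=\mathbf B$ | (4) with $\mathbf H=\mathbf 0$ | no |

Table 1: Ingredients of the different proofs.

**Comparison to [Wang *et al.*, 2025].** Their proofs are in a supplement that we have not seen. Their main text sets up the dual problem and states a lemma that its solution is unique and equals the scaled residual. Our proofs of Theorems 1–3 use neither. The passage from Theorem 1 to Theorem 3, by bounding the two factors, is theirs. For its single-view form see [Tsakiris and Vidal, 2018, Theorem 1].

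**Comparison to [Wang and Xu, 2016] and [Tibshirani, 2013].** Lemma 12 of the former takes a certificate as input. To apply its analogue to (1), one must invoke duality or a nonsmooth optimality theorem, identify the subgradients of $\|\cdot\|_{1,2}$, and then estimate the objective at an arbitrary solution. [Mesforush and Parhi, 2026] give a recent instance of this scheme for the Lasso. The last step can be replaced by uniqueness of the fitted value [Tibshirani, 2013, Lemma 1]. Our proof never examines the signs, directions or support of the rows of $\mathbf B$, because the in-class part common to $\mathbf X$ and $\mathbf X'$ cancels.

**Comparison to [Tropp, 2009] and [Fan and Lv, 2011].** These are the closest arguments. The idea of comparing a point near the restricted solution with its in-class part underlies the corrected proof of [Tropp, 2006, Lemma 6] and the proof of [Fan and Lv, 2011, Theorem 1]. It is already present in [Fan and Li, 2001]. The case $\mathbf H=\mathbf 0$ of Lemma 1, which suffices for Theorem 1, is a reduced form of that idea, and we do not claim the idea as new.

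The results of Tropp and of Fan and Lv concern coordinatewise penalties. They assume that the selected columns are linearly independent, which a class of samples in a subspace usually is not, and they treat the selected coefficients through a separate optimality condition. We start from an arbitrary solution, so independence plays no role. We also insert the free matrix $\mathbf H$, so that the same comparison yields (6), and with it Theorems 2 and 3.

Exchanges of out-of-class for in-class coefficients also occur in the equality-constrained theory [Elhamifar and Vidal, 2013; Kaba *et al.*, 2021]. There the replacement must represent the same vector, whereas here $\mathbf H$ is arbitrary.

## 4 Application to Multi-view Subspace Classification and Clustering

We turn to Q3. Given a solution $\mathbf C$ of (1), the classifier of [Wang *et al.*, 2025] selects the class $l$ with the smallest residual

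$$r_l=\sum_v\|\mathbf y^v-\mathbf D^v\delta_l(\mathbf C(:,v))\|_2,$$

where $\delta_l$ sets the entries outside $\mathcal I_l$ to zero.

**Theorem 4.** *Under the UMRC, every $\dot{\mathbf y}\in\dot{\mathcal S}_k$ satisfying (11) has $r_k<r_l$ for all $l\ne k$.*

*Proof.* Corollary 1 and Remark 3 give $\mathbf 0\ne\mathbf C\in\mathcal E_k$, so $r_l=\sum_v\|\mathbf y^v\|_2$ for $l\ne k$. Setting a nonzero column $v$ of $\mathbf C$ to zero strictly lowers the norm, so optimality forces $\|\mathbf y^v-\mathbf D^v\mathbf C(:,v)\|_2<\|\mathbf y^v\|_2$. A zero column gives equality. Sum over $v$. □

For clustering, let $\mathbf C_i$ solve (1) for the $i$-th sample of the dictionary, subject to $\mathbf C_i(i,:)=\mathbf 0$. The similarities are $Z_{ij}=(\|\mathbf C_i(j,:)\|_2+\|\mathbf C_j(i,:)\|_2)/2$.

**Theorem 5.** *If every leave-one-out dictionary satisfies the UMRC, then $Z_{ij}=0$ whenever $i$ and $j$ belong to different classes.*

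*Proof.* Let $i\in\mathcal I_k$. If sample $i$ is zero, then $\mathbf C_i=\mathbf 0$. Otherwise Corollary 1, applied to the dictionary without sample $i$, gives $\mathbf C_i\in\mathcal E_k$. Thus $\mathbf C_i(j,:)=\mathbf 0$, and likewise $\mathbf C_j(i,:)=\mathbf 0$. □

The original Theorem 5 also asserts the converse, which Example 2 refutes.

## 5 Numerical Examples

Both examples are exact, with $V=1$ and $\gamma=2$.

**Example 1 (normalization is needed).** Let $\mathbf d_1=(1,0)$ and $\mathbf d_2=(2,1)$ span two classes, and take $\mathbf y=\mathbf d_1$. Then $\mathbf B=(1/2,0)^T$ and $\mathbf u=(1,0)$, so the left side of (7) is $2/\sqrt5<1$. The two products in (10) are $2/\sqrt5$ and $2/5$. However,

$$F\big((0,1/4)^T\big)=9/16<3/4=F(\mathbf B),$$

so no solution lies in $\mathcal E_1$. For unnormalized samples, our proofs apply once the left sides of (7), (9) and (10) are multiplied by $\max_{i\notin\mathcal I_k,\,v}\|\mathbf d_i^v\|_2$. Theorem 2 needs no change.

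**Example 2 (the UMRC is not necessary).** In $\mathbb R^3$, let class 1 consist of $\pm\mathbf e_1,\pm\mathbf e_2$ and class 2 of $\pm(2,2,1)/3$, with each subspace spanned by its class. After any one sample is removed, the product in (10) for $k=1$ is $(2\sqrt2/3)\sqrt2=4/3$, so the UMRC fails. For the removed sample $\mathbf y$, the restricted minimizer puts weight $-1/2$ on $-\mathbf y$ and zero elsewhere. Hence $\mathbf u=\mathbf y$, and all out-of-class correlations have absolute value $2/3$. By (5), all similarities between the two classes vanish.

## 6 Conclusions

The individual and universal recovery guarantees for RMJSR follow from the exchange inequality (4). One substitution excludes the wrong classes, and another bounds the oracle point. The proof of (4) uses only that the loss is convex and differentiable and that the penalty is a sum of row norms.

## References

[Elhamifar and Vidal, 2013] E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE Trans. Pattern Anal. Mach. Intell.*, 35(11):2765–2781, 2013.

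[Fan and Li, 2001] J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, 96(456):1348–1360, 2001.

[Fan and Lv, 2011] J. Fan and J. Lv. Nonconcave penalized likelihood with NP-dimensionality. *IEEE Trans. Inf. Theory*, 57(8):5467–5484, 2011.

[Kaba *et al.*, 2021] M. D. Kaba, C. You, D. P. Robinson, E. Mallada, and R. Vidal. A nullspace property for subspace-preserving recovery. In *ICML*, pages 5180–5188, 2021.

[Mesforush and Parhi, 2026] S. Mesforush and R. Parhi. Lasso universality under linearly dependent covariates in the sparse regime. arXiv:2608.08390, 2026.

[Soltanolkotabi and Candès, 2012] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 40(4):2195–2238, 2012.

[Tibshirani, 2013] R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Stat.*, 7:1456–1490, 2013.

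[Tropp, 2006] J. A. Tropp. Just relax: convex programming methods for identifying sparse signals in noise. *IEEE Trans. Inf. Theory*, 52(3):1030–1051, 2006.

[Tropp, 2009] J. A. Tropp. Corrigendum in "Just relax: convex programming methods for identifying sparse signals in noise". *IEEE Trans. Inf. Theory*, 55(2):917–918, 2009.

[Tsakiris and Vidal, 2018] M. C. Tsakiris and R. Vidal. Theoretical analysis of sparse subspace clustering with missing entries. arXiv:1801.00393, 2018.

[Wainwright, 2009] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*, 55(5):2183–2202, 2009.

[Wang and Xu, 2016] Y.-X. Wang and H. Xu. Noisy sparse subspace clustering. *J. Mach. Learn. Res.*, 17(12):1–41, 2016.

[Wang *et al.*, 2025] L. Wang, Y. Wang, X. He, Q. Xie, K. I. Kou, and Y. Y. Tang. From individual to universal: regularized multi-view joint representation for multi-view subspace-preserving recovery. In *IJCAI*, pages 6325–6333, 2025.

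[Wang, 2024] Y. Wang. Atomic recovery property for multi-view subspace-preserving recovery. In *IJCAI*, pages 5144–5152, 2024.

[You *et al.*, 2016] C. You, C.-G. Li, D. P. Robinson, and R. Vidal. Oracle based active set algorithm for scalable elastic net subspace clustering. In *CVPR*, 2016.
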